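# THE SHAPE BETWEEN THE EDGES: WHAT pass@k AND pass^k LEAVE HIDDEN IN TailPass@k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TailPass@k profile records the probability of at least $t$ correct responses in $k$ attempts. Its two edges are the familiar pass@k and pass^k curves. Known exactly, these curves determine the whole profile, so the profile can add information only at finite precision. We determine how much it adds. Suppose that two models agree within $\varepsilon$ on both curves at every budget. They then agree within $\varepsilon$ on the probability of every ordered response pattern, and within $2\varepsilon$ on every power-moment utility. Individual thresholds can differ far more. We give an elementary formula for the largest possible gap at threshold $t$, sharp up to a fixed power of $\log(1/\varepsilon)$ uniformly in $k$ and $t$. The gap passes from zero to one when $\min(t,k-t+1)$ is of order $\log^2(1/\varepsilon)$. We identify the limiting transition curve as twice the error of best band-limited approximation to the normal distribution function.

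## 1 INTRODUCTION

Repeated-sampling evaluations usually report discovery through pass@k (Chen et al., 2021) and stability through pass^k (Yao et al., 2025). TailPass@k places both in a profile that includes every intermediate correctness threshold, and summarizes the profile by power-moment utilities $U_\lambda(k)$ (Anonymous, 2026; see also Hariri et al., 2026).

Two findings of Anonymous (2026) pull in opposite directions. Their Appendix D.2 gives two models that share accuracy, pass@16 and pass^16, yet differ by 18.70 percentage points (pp) at an intermediate threshold. Their Theorem 3 shows that the exact pass@k curve over all budgets of a response bank determines its success-count histogram, and hence its profile. The first comparison matches only three numbers, while the second requires exact values. A reader of two evaluation reports is between these cases, with entire curves known to a few digits. *If two models have nearly the same discovery and stability curves at every budget, how different can their profiles be?*

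The answer has three parts:

1. a maximum principle showing that the two curves control every ordered response pattern, and every power-moment utility, with essentially no loss of precision (Section 3.1; Appendix B);
2. matching upper and lower bounds for the gap hidden at each threshold (Section 3.2; Appendices D and F);
3. the limit law for the transition from determined to undetermined thresholds (Section 3.3; Appendix E).

## 2 EDGES OF THE TAIL SURFACE

### 2.1 Profiles, Edges, & Utilities

A model is described by the distribution $F$ on $[0,1]$ of its per-question success probability $p$. With $X_k\mid p\sim\mathrm{Binomial}(k,p)$ and $q_{k,t}(p)=\Pr(X_k\ge t\mid p)$, the profile coordinates and moment utilities are

$$S_{k,t}=\int q_{k,t}\,dF\quad(1\le t\le k),\qquad U_\lambda(k)=\int\mathbb E[(X_k/k)^\lambda\mid p]\,dF\quad(\lambda>0).$$

The *edges* are $\mathrm{pass@}j=1-\int(1-p)^j\,dF$ and $\mathrm{pass}^j=\int p^j\,dF$. We write $\Delta$ for the difference of a score between two models.

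**Definition 1 (Hidden gap).** Two models are *$\varepsilon$-matched* if $|\Delta\,\mathrm{pass@}j|\le\varepsilon$ and $|\Delta\,\mathrm{pass}^j|\le\varepsilon$ for every $j\ge1$. The *hidden gap* $G_{k,t}(\varepsilon)$ is the supremum of $|\Delta S_{k,t}|$ over all $\varepsilon$-matched pairs.

### 2.2 Signed-measure Form

Call a real signed measure $\mu$ on $[0,1]$ *$\varepsilon$-admissible* if it has total mass zero, total variation $\|\mu\|\le2$, and

$$\Big|\int p^j\,d\mu\Big|\le\varepsilon,\qquad\Big|\int(1-p)^j\,d\mu\Big|\le\varepsilon\qquad(j\ge1).$$

These measures are exactly the differences of $\varepsilon$-matched pairs. Thus $G_{k,t}(\varepsilon)=\sup_\mu|\int q_{k,t}\,d\mu|$. For $\varepsilon\le1$, the choice $\mu=\varepsilon(\delta_1-\delta_0)$ gives $\varepsilon\le G_{k,t}(\varepsilon)\le1$. The reflection $p\mapsto1-p$ gives $G_{k,t}=G_{k,k-t+1}$.

## 3 WHAT THE EDGES DETERMINE

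### 3.1 Response Patterns & Moment Utilities

**Theorem 1 (The edges control patterns and moment utilities).** *Let $\mu$ be the difference of two $\varepsilon$-matched models.*

1. *For all integers $a,b\ge0$, $\left|\int p^a(1-p)^b\,d\mu\right|\le\varepsilon$. In particular, $G_{k,t}(\varepsilon)\le\binom kt\varepsilon$.*
2. *For every $k\ge1$ and every real $\lambda>0$, $|\Delta U_\lambda(k)|\le2\varepsilon$.*
3. *If $0<\lambda\le1$, then $U_\lambda(k)$ is a convex combination of $\mathrm{pass@}1,\dots,\mathrm{pass@}k$. If $\lambda$ is an integer, it is a convex combination of $\mathrm{pass}^1,\dots,\mathrm{pass}^k$. The weights do not depend on the model.*

The integral in part 1 is the difference in probability of any specified sequence with $a$ correct and $b$ incorrect responses. Among all sequences of all lengths, the all-correct and all-incorrect ones therefore separate two models best.

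**Practical interpretation.** No choice of $\lambda$ or $k$ reveals a difference larger than twice the one already visible on the edges. Part 3 covers every utility in the grid $\lambda\in\{.25,.5,1,2,4,8\}$ used by Anonymous (2026). A model that leads on both edges at all budgets up to $k$ leads under all of these utilities at budget $k$.

### 3.2 The Hidden Gap at Every Threshold

For a coordinate $(k,t)$ and precision $\varepsilon$, put

$$a=t,\qquad b=k-t+1,\qquad\ell=\frac2\pi\log\frac1\varepsilon,$$

and define

$$y_{a,b}(s)=\arctan\frac sa+\arctan\frac sb-\arctan\frac s{a+b},\qquad I_{a,b}(\ell)=\int_0^\ell y_{a,b}(s)\,ds.\tag{1}$$

**Theorem 2 (Hidden-gap formula).** *There is an absolute constant $C$ such that, for all $1\le t\le k$ and $0<\varepsilon\le e^{-\pi}$,*

$$\ell^{-C}e^{-I_{a,b}(\ell)}\ \le\ G_{k,t}(\varepsilon)\ \le\ \ell^{C}e^{-I_{a,b}(\ell)}.$$

For fixed $t$, the gap is $\varepsilon$ up to logarithmic factors, however large $k$ is. When $a$ and $b$ are proportional to $\log(1/\varepsilon)$, the gap is $\varepsilon^{\gamma+o(1)}$, with an exponent $\gamma\in(0,1)$ given by (1). At the majority threshold with $k\sim c\log(1/\varepsilon)$, the exponent is approximately $0.69$, $0.48$ and $0.28$ for $c=\frac12$, $1$ and $2$.

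### 3.3 The Transition from Determined to Undetermined

A sharper statement holds when the gap is of order one. Let $\Phi$ be the standard normal distribution function. Let $\mathcal B_T$ be the space of real functions $g$ on $\mathbb R$ whose derivative is a Schwartz function with Fourier transform compactly supported in $(-T,T)$. Define

$$\Psi(T)=2\inf_{g\in\mathcal B_T}\|\Phi-g\|_\infty,\qquad\sigma^2=\frac1a+\frac1b-\frac1{a+b},\qquad\tau=\sigma\ell.$$

**Theorem 3 (Limit law).** *The function $\Psi:(0,\infty)\to(0,1)$ is continuous and nonincreasing, with $\Psi(0^+)=1$ and $\Psi(\infty)=0$. Moreover,*

$$\lim_{\varepsilon\to0}\ \sup_{1\le t\le k<\infty}\big|G_{k,t}(\varepsilon)-\Psi(\tau)\big|=0.$$

Since $1\le\sigma^2\min(a,b)\le2$, along any sequence with $\varepsilon\to0$,

$$G_{k,t}(\varepsilon)\to0\iff\frac{\min(t,k-t+1)}{\log^2(1/\varepsilon)}\to0,\qquad G_{k,t}(\varepsilon)\to1\iff\frac{\min(t,k-t+1)}{\log^2(1/\varepsilon)}\to\infty.$$

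**Practical interpretation.** Knowing both curves to $d$ digits determines on the order of $d^2$ thresholds at each end of the profile. Recovering the majority coordinate to a fixed accuracy takes on the order of $\sqrt k$ digits, even with all larger budgets available.

### 3.4 Finite Benchmarks

Theorems 2 and 3 remain true when both models must be empirical distributions on $M$ questions, for any $M\ge4/\varepsilon$. Replacing a distribution by its $M$ midpoint quantiles changes each $S_{k,t}$ by at most $1/(2M)$, because $q_{k,t}$ increases from zero to one. The restricted gap therefore lies between $G_{k,t}(\varepsilon/2)-\varepsilon/4$ and $G_{k,t}(\varepsilon)$. Halving an admissible measure shows that the lower end is at least $G_{k,t}(\varepsilon)/4$. Replacing $\varepsilon$ by $\varepsilon/2$ changes $\tau$ by a factor $1+o(1)$.

## 4 A SIX-QUESTION EXAMPLE

The separation is already visible at ordinary precision. Consider the per-question success probabilities

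$$A:\ (.30,.30,.55,.55,.55,.75),\qquad B:\ (.70,.70,.45,.45,.45,.25).$$

Table 1: Absolute score differences between $A$ and $B$.

| Score | Difference (pp) |
|---|---|
| pass@j and pass^j, every $j$ | below 0.11 |
| $U_\lambda(k)$, every $\lambda$ and $k$ | below 0.22 |
| Strict majority, $k=64$ | about 12 |
| Strict majority, $k=256$ | about 28 |
| Strict majority, $k\to\infty$ | 100/3 |

The first row can be checked from three values. The difference $\mu$ has six atoms and annihilates polynomials of degree at most four, so it is a multiple of a fifth divided difference. Hence $\int p^j\,d\mu$ is proportional to the complete homogeneous symmetric polynomial of degree $j-5$ in the atoms. This sequence is a convolution of geometric sequences and is therefore log-concave. Its values at $j=10,11,12$ are $1.0678$, $1.0686$ and $1.0144$ times $10^{-3}$, so the maximum is at $j=11$. Reflection gives the same bound for pass@j, and Theorem 1 gives the second row.

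## 5 RELATED WORK

Several recent papers study what finitely many exact moments of $F$ identify. Liu (2026) derives sharp majority-vote bounds from two moments, and Singh & Singh (2026) derive sharp intervals for extrapolated pass@k. Zhang & Amini (2026) and Lin et al. (2026) obtain minimax rates for limiting vote accuracy from sampled success counts under margin conditions. The closest analytic work concerns the noisy Hausdorff moment problem, where Gerth et al. (2021) prove logarithmic stability from one moment sequence under a Sobolev bound. Definition 1 uses two infinite moment sequences and assumes no regularity, and Theorems 2 and 3 determine the exponent and the limit curve. Approximate inclusion–exclusion (Linial & Nisan, 1990; Sherstov, 2009) and its noisy versions (Bogdanov & Williamson, 2017; Huang & Viola, 2019) recover symmetric events from marginals of bounded order. Here every order is available, but only at precision $\varepsilon$.

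The methods have several precedents. Up to signs, the moments $\int p^a(1-p)^b\,d\mu$ satisfy the triangle equation of Dynnikov & Novikov (2003), who proved a maximum principle for it. Part 1 of Theorem 1 is a scalar principle of that kind. Interpolation theorems for analytic functions were used to bound related moment programs in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). Proposition 3 is a weak dual form of a classical approximation theorem (Akhiezer, 1956). The determinant in Proposition 5 is of the type that Varchenko (1989) evaluates by Gamma functions, and we compute it directly.

## 6 CONCLUSION: STRENGTHS, LIMITATIONS & FUTURE DIRECTIONS

At finite precision, the intermediate thresholds of TailPass@k can separate models that the complete discovery and stability curves cannot. The power-moment utilities do not retain this separation. Applications that depend on an intermediate threshold should therefore report that coordinate directly.

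The bounds are worst-case statements about binary, conditionally independent attempts. They compare score differences and do not measure statistical power. The power of $\ell$ in Theorem 2 is not optimized, and we have no closed form for $\Psi$. Natural extensions are to edges observed only up to a finite budget and to categorical rubrics.

## REFERENCES

N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

Anonymous. Success has a shape: TailPass@k for repeated sampling evaluation. Under review at ICLR 2027, 2026.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. In *ICALP*, 2017.

M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

I. A. Dynnikov and S. P. Novikov. Geometry of the triangle equation on two-manifolds. *Moscow Mathematical Journal*, 3(2), 2003.

D. Gerth, B. Hofmann, C. Hofmann, and S. Kindermann. The Hausdorff moment problem in the light of ill-posedness of type I. arXiv:2104.06029, 2021.

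M. Hariri et al. Test-time scaling in reasoning LLMs: Inference regimes, evaluation, and reproducibility. arXiv:2608.04001, 2026.

X. Huang and E. Viola. Approximate degree-weight and indistinguishability. ECCC TR19-085, 2019.

W. Lin, R. He, P. Liang, and J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

Y. Liu. Two calls, two moments, and the vote-accuracy curve of repeated LLM inference. arXiv:2605.03379, 2026.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

A. A. Sherstov. Approximate inclusion-exclusion for arbitrary symmetric functions. *Computational Complexity*, 18(2), 2009.

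P. Singh and P. Singh. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.

A. N. Varchenko. The Euler beta-function, the Vandermonde determinant, the Legendre equation, and critical values of linear functions on a configuration of hyperplanes. I. *Izv. Akad. Nauk SSSR Ser. Mat.*, 53(6), 1989.

S. Yao, N. Shinn, P. Razavi, and K. Narasimhan. τ-bench: A benchmark for tool-agent-user interaction in real-world domains. In *ICLR*, 2025.

Z. Zhang and A. A. Amini. Two sample sizes in test-time LLM ensembling: Buffered ERM and minimax theory. arXiv:2610.21363, 2026.

## A HOW TO READ THE PROOFS

Appendix B proves Theorem 1 and is independent of the rest. The other proofs use the lens $\{|z|<1,\ |1-z|<1\}$, on which all the functions $z^j$ and $(1-z)^j$ are bounded by one. Appendix C maps a strip onto this lens. In the strip coordinate, matching the edges within $\varepsilon$ essentially removes the frequencies below $\ell$. Appendix D uses this to prove the upper bound in Theorem 2, Appendix E proves Theorem 3, and Appendix F proves the lower bound in Theorem 2.

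**Notation.** In Appendices C–F, $\ell\ge2$, $\varepsilon=e^{-\pi\ell/2}$, $n=a+b$, and $y_*=\pi/2-1/\ell$. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le\ell^CY$. We write $\mathrm B$ for the Beta function, $I_{a,b}$ for $I_{a,b}(\ell)$, and $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. For a function on a horizontal strip,

$$N_y(f)=\sup_{|s|\le y}\int_{\mathbb R}|f(x+is)|\,dx.$$

## B A MAXIMUM PRINCIPLE FOR RESPONSE PATTERNS

*Proof of Theorem 1.* Let $m(a,b)=\int p^a(1-p)^b\,d\mu$. The identity $3p(1-p)=1-p^3-(1-p)^3$ gives, for $a,b\ge1$,

$$m(a,b)=\tfrac13\{m(a-1,b-1)-m(a+2,b-1)-m(a-1,b+2)\}.$$

Start a random walk at $(a,b)$ with equally likely steps $(-1,-1)$, $(2,-1)$ and $(-1,2)$, and stop it when a coordinate equals zero. Each coordinate is a nondegenerate mean-zero walk whose downward steps have size one. The walk therefore stops almost surely without leaving the nonnegative quadrant. Along it, $|m|$ is a bounded submartingale, and $|m|\le\varepsilon$ on the axes. Optional stopping gives $|m(a,b)|\le\varepsilon$.

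Splitting by the position of the $t$-th success gives $q_{k,t}=\sum_{r=0}^{k-t}\binom{t+r-1}{r}p^t(1-p)^r$. The coefficients sum to $\binom kt$, which completes part 1.

For $0<\vartheta<1$ and $0\le j\le k$, set $f_j(p)=k^{-\vartheta}\,\mathbb E[(j+X_{k-j})^\vartheta\mid p]$. The representation $x^\vartheta=c_\vartheta\int_0^\infty(1-e^{-sx})s^{-1-\vartheta}ds$, with $c_\vartheta>0$, yields

$$1-f_j(p)=\frac{c_\vartheta}{k^\vartheta}\int_0^\infty e^{-sj}\Big[\{e^{-s}+(1-e^{-s})(1-p)\}^{k-j}-e^{-s(k-j)}\Big]\frac{ds}{s^{1+\vartheta}}.$$

Expanding the power, and then evaluating at $p=0$, shows that

$$f_j(p)=1-\sum_{r=1}^{k-j}c_{j,r}(1-p)^r,\qquad c_{j,r}\ge0,\qquad\sum_rc_{j,r}=1-(j/k)^\vartheta.\tag{2}$$

The case $j=0$ proves part 3 for $\lambda<1$.

For an integer $r\ge1$, draw $r$ of the $k$ attempt positions uniformly with replacement, and let $V$ be the number of distinct positions drawn. Given the responses, all drawn positions are correct with probability $(X_k/k)^r$. Hence

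$$\mathbb E[(X_k/k)^r\mid p]=\mathbb E[p^V],\qquad\mathbb E[(X_k/k)^{r+\vartheta}\mid p]=\mathbb E[p^Vf_V(p)].$$

The first identity completes part 3, which implies part 2 for the exponents it covers. By (2), the second expression is a combination of the functions $p^a(1-p)^b$ with total absolute weight at most two. Part 1 then gives part 2 for the remaining exponents. Q.E.D.

## C STRIP COORDINATES & BETA KERNELS

### C.1 Mapping the Strip onto the Lens

On $\mathbb S=\{w=x+iy:|y|<\pi/2\}$, define

$$\theta(w)=\tfrac23\arctan(e^w)-\tfrac\pi6=\alpha+i\beta.$$

This maps $\mathbb S$ conformally onto $\{|\alpha|<\pi/6\}$, with $\beta$ of the same sign as $y$. It satisfies $\cos3\theta=1/\cosh w$ and $\theta'=\frac13\cos3\theta$. Put

$$P(w)=\frac12+\frac{\sqrt3}2\tan\theta=\frac{\sin(\pi/6+\theta)}{\cos\theta},\qquad1-P(w)=\frac{\sin(\pi/6-\theta)}{\cos\theta}.$$

The identities $|\sin(\alpha+i\beta)|^2=\sin^2\alpha+\sinh^2\beta$ and $|\cos(\alpha+i\beta)|^2=\cos^2\alpha+\sinh^2\beta$ give $|P|<1$, $|1-P|<1$ and $|\tan\theta|\le1$ on $\mathbb S$.

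The map $P$ sends $\mathbb R$ increasingly onto $(0,1)$. It extends continuously to the line $y=\pi/2$, which it sends to the arc $\{e^{i\varphi}:0<\varphi\le\pi/3\}$ and the mirror image of this arc under $z\mapsto1-\bar z$. Uniformly in $y$, $P=O(e^x)$ as $x\to-\infty$ and $1-P=O(e^{-x})$ as $x\to\infty$.

Let $u=\log\{P/(1-P)\}$. Since $P(1-P)=\cos3\theta/(4\cos^3\theta)$,

$$u'=\frac{P'}{P(1-P)}=\frac2{\sqrt3}\cos\theta=(1-P+P^2)^{-1/2},\qquad\operatorname{Re}u'\ge1,\qquad|u'|\le C(\cos y)^{-1/3}.\tag{3}$$

The last bound follows from $\sinh3|\beta|\le|\cos3\theta|\le1/\cos y$.

For $y>0$, (3) gives $\operatorname{Im}u\ge y$. Also $\operatorname{Im}u\le2\pi/3$, because it is the sum of the base angles of the triangle with vertices $0,1,P$, whose longest side is $[0,1]$. Therefore

$$\operatorname{Im}P=|P(1-P)|\sin(\operatorname{Im}u)\ge\tfrac y2|P(1-P)|.\tag{4}$$

### C.2 Growth of Beta Kernels

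For real $a,b\ge1$, let $\kappa_{a,b}=P^a(1-P)^b$, with principal branches. Since $q_{k,t}'$ is the $\mathrm{Beta}(t,k-t+1)$ density,

$$(q_{k,t}\circ P)'=\kappa_{a,b}\,u'/\mathrm B(a,b)\qquad(a=t,\ b=k-t+1).\tag{5}$$

**Proposition 1 (Kernel growth).** *For real $a,b\ge1$ and $s\ge0$, we have $y_{a,b}(s)<\pi/2$ and*

$$N_{y_{a,b}(s)}(\kappa_{a,b})\le\mathrm B(a,b)\exp\{s\,y_{a,b}(s)-I_{a,b}(s)\}.$$

*Proof.* Drop the subscripts. Let $\theta_0$ be the real value of $\theta$ at which $P=a/n$. Then

$$(\log\kappa)'=(a-nP)u'=n\sin(\theta_0-\theta)/\cos\theta_0.\tag{6}$$

Define $w_s\in\mathbb S$ by $\theta(w_s)=\theta_0+i\eta$, where $\sinh\eta=s\cos\theta_0/n$. Thus $(\log\kappa)'(w_s)=-is$. To find the height of $w_s$, use

$$\frac{dw}{d\theta}=\frac3{\cos3\theta}=\frac1{\sin(\pi/6+\theta)}+\frac1{\sin(\pi/6-\theta)}-\frac1{\sin(\pi/2-\theta)}$$

and $\int_0^\eta\operatorname{Re}\{1/\sin(\gamma\pm iv)\}\,dv=\arctan(\sinh\eta/\sin\gamma)$. The three values of $\sin\gamma$ are $(a/n)\cos\theta_0$, $(b/n)\cos\theta_0$ and $\cos\theta_0$. Hence $\operatorname{Im}w_s=y(s)$. Differentiating (1) shows $y'>0$. Moreover $\frac d{ds}\log|\kappa(w_s)|=\operatorname{Re}(-is\,dw_s/ds)=sy'(s)$, so

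$$|\kappa(w_s)|/\kappa(w_0)=\exp\{sy(s)-I(s)\}.\tag{7}$$

Now move horizontally along $w_s+x$, starting from $\alpha=\theta_0$. We have $d\alpha/dx=\frac13\cos3\alpha\cosh3\beta\ge\frac13\cos3\alpha$, with equality when $s=0$. Thus $\alpha-\theta_0$ has the sign of $x$, and its absolute value is at least that for $s=0$ and less than $\pi/3$. By (6),

$$\frac d{dx}\log|\kappa(w_s+x)|=-\frac{n\sin(\alpha-\theta_0)\cosh\beta}{\cos\theta_0}.$$

It follows that $|\kappa(w_s+x)/\kappa(w_s)|\le\kappa(w_0+x)/\kappa(w_0)$ for all real $x$.

Integrating this inequality and using (7) and $\int\kappa\,dx\le\int\kappa u'\,dx=\mathrm B(a,b)$ gives the claimed bound on the line of height $y(s)$. Both $y(s)$ and (7) increase with $s$, which covers the heights in $[0,y(s)]$. Conjugation covers negative heights. Q.E.D.

Two consequences will be used. With $y^\circ=\max\{y_{a,b}(\ell)-1/\ell,0\}\le y_*$,

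$$e^{-\ell y^\circ}N_{y^\circ}(\kappa_{a,b})\le e\,\mathrm B(a,b)\,e^{-I_{a,b}}.\tag{8}$$

For $d\ge1$, we have $y_{1,d}(s)\ge\arctan s$. Hence $y_{1,d}(\ell)\ge y_*$ and $\ell y_{1,d}(\ell)-I_{1,d}\le\int_0^\ell\arctan(1/s)\,ds\le\pi/2+\log\ell$. Therefore

$$N_{y_*}(\kappa_{1,d})\le C\ell/d.\tag{9}$$

## D UPPER BOUND ON THE HIDDEN GAP

For an $\varepsilon$-admissible $\mu$, let $D(x)=\mu([0,P(x)])$. Then $|D|\le1$. If $f$ is continuously differentiable on $\mathbb R$ with integrable derivative, Fubini's theorem gives

$$\int f\circ P^{-1}\,d\mu=-\int_{\mathbb R}f'D\,dx,\tag{10}$$

where $f\circ P^{-1}$ is extended continuously to $[0,1]$.

**Proposition 2 (Matched edges suppress low frequencies).** *Let $\psi$ be holomorphic on $\mathbb S$, real on $\mathbb R$, and $O(|x|^{-3})$ uniformly on each closed substrip. For $0\le y\le y_*$,*

$$\Big|\int_{\mathbb R}\psi D\,dx\Big|\lesssim e^{-\ell y}N_y(\psi).$$

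*Proof.* The claim is immediate for $y<1/\ell$, so assume $y\ge1/\ell$. For $z\notin[0,1]$, define

$$L(z)=\int_0^1\frac{\mu([0,p])}{p-z}\,dp,\qquad\text{so that}\qquad L'(z)=\int\frac{d\mu(p)}{p-z}.$$

For $|z|>1$, we have $L(z)=\sum_{j\ge1}j^{-1}z^{-j}\int p^j\,d\mu$. Consequently

$$|L'(z)|\le\frac2{|\operatorname{Im}z|},\qquad|L'(z)|\le\frac\varepsilon{|z|-1}\quad(|z|>1).\tag{11}$$

**Boundary of the lens.** Fix $0<\varphi\le\pi/3$ and $\varrho\ge1$. Put $r=\sin\varphi$ and $f(\zeta)=rL'(e^{i\varphi}(\varrho+r\zeta/2))$. By (11), $|f|\le4$ on the unit disc, and $|f|\le2\varepsilon\ell$ on its chord $\operatorname{Re}\zeta=1/\ell$. In the domain $\{|\zeta|<1,\ \operatorname{Re}\zeta<1/\ell\}$, the circular part of the boundary has harmonic measure

$$\omega=\frac{2\arcsin(1/\ell)}{\pi-\arccos(1/\ell)}\le\frac2\ell$$

at the origin. The two-constants theorem gives $|f(0)|\le(2\varepsilon\ell)^{1-\omega}4^\omega\le2\varepsilon\ell\,\varepsilon^{-2/\ell}=2e^\pi\varepsilon\ell$. Thus $|L'(\varrho e^{i\varphi})|\le C\varepsilon\ell/r$ for all $\varrho\ge1$.

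The series for $L$ and the inequality $|\sin j\varphi|\le j\varphi$ give $|\operatorname{Im}L((1+r)e^{i\varphi})|\le\varepsilon\varphi/r\le2\varepsilon$. Integrate $L'$ radially from this point to $e^{i\varphi}$, and note that $|1-e^{i\varphi}|\le2r$. At $z=e^{i\varphi}$ we obtain

$$|z(1-z)L'(z)|\le C\varepsilon\ell,\qquad|\operatorname{Im}L(z)|\le C\varepsilon\ell.\tag{12}$$

Applying the same argument to the reflection of $\mu$ gives (12) on the mirror arc.

**Interior of the lens.** Let $\Lambda=L\circ P$ and $h=P(1-P)L'(P)$, so that $\Lambda'=hu'$. By (4) and (11), $|h(x+is)|\le4/s$. The function $h(w)e^{-i\ell w}$ is therefore bounded on $1/\ell\le\operatorname{Im}w\le\pi/2$. Its modulus is at most $4e\ell$ on the lower line and, by (12), at most $C\ell$ on the upper line. The three-lines theorem gives $|h(x+is)|\le C\ell e^{-\ell s}$ between them.

By (3), $|\Lambda'(x+is)|\le C\ell e^{-\ell s}(\cos s)^{-1/3}$ in this range. Integrating down from $s=\pi/2$ and using (12) gives

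$$|\Lambda'(x+iy)|+|\operatorname{Im}\Lambda(x+iy)|\lesssim e^{-\ell y}.\tag{13}$$

**Contour shift.** On $0<s\le y$, the bound $|h|\le4/s$ gives $\Lambda(x+is)=O(1+|x|+|\log s|)$. Hence $\int\psi(x+is)\Lambda(x+is)\,dx$ does not depend on $s$. Its imaginary part is

$$\int\operatorname{Re}\psi\,\operatorname{Im}\Lambda\,dx+\int\operatorname{Im}\psi\,\operatorname{Re}\Lambda\,dx.$$

The function $\operatorname{Im}L$ is $\pi$ times the Poisson integral of $p\mapsto\mu([0,p])$. The first term therefore tends to $\pi\int\psi D$ as $s\downarrow0$, by dominated convergence. The second tends to zero, since Cauchy's estimate gives $\operatorname{Im}\psi(x+is)=O(s(1+|x|)^{-3})$.

Finally, put $K(x)=\int_0^y\operatorname{Re}\psi(x+is)\,ds$. Then $K'(x)=\operatorname{Im}\psi(x+iy)$ and $\int|K|\le yN_y(\psi)$. Integration by parts on the line of height $y$ gives

$$\pi\int\psi D\,dx=\int\operatorname{Re}\psi(x+iy)\operatorname{Im}\Lambda(x+iy)\,dx-\int K(x)\operatorname{Re}\Lambda'(x+iy)\,dx.$$

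The claim follows from (13). Q.E.D.

*Proof of the upper bound in Theorem 2.* Apply (10) and Proposition 2 with $\psi=(q_{k,t}\circ P)'$ and $y=y^\circ$. By (3), (5) and (8),

$$\Big|\int q_{k,t}\,d\mu\Big|\lesssim\frac{e^{-\ell y^\circ}N_{y^\circ}(\kappa_{a,b})}{\mathrm B(a,b)}\lesssim e^{-I_{a,b}}.$$

Q.E.D.

## E THE LIMIT LAW

**Proposition 3 (High frequencies are invisible on the edges).** *Let $\nu$ be a finite real measure on $\mathbb R$ with $\hat\nu=0$ on $[-A,A]$, where $A\ge1$. If $f$ is holomorphic on $\mathbb S$, real on $\mathbb R$, and bounded by one, then $|\int f\,d\nu|\le Ce^{-\pi A/2}\|\nu\|$.*

*Proof.* Let $f_\delta(w)=f(w)e^{-\delta w^2}$ and $v(x)=\operatorname{Re}f_\delta(x+iy)$, where $\delta>0$ and $1\le y<\pi/2$. A contour shift gives $\hat v(\xi)=\cosh(y\xi)\hat f_\delta(\xi)$.

Define $\hat\chi(\xi)=1/\cosh(y\xi)$ for $|\xi|\ge A$ and $\hat\chi(\xi)=0$ for $|\xi|\le A-1$, interpolating linearly in between. Cauchy–Schwarz and Plancherel give $\|\chi\|_{L^1}\le C(\|\hat\chi\|_{L^2}+\|\hat\chi'\|_{L^2})\le Ce^{-yA}$.

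The Fourier transform of $f_\delta-\chi*v$ is supported in $[-A,A]$, so $\nu$ annihilates this function. Hence $|\int f_\delta\,d\nu|\le Ce^{-yA}e^{\delta y^2}\|\nu\|$. Let $\delta\downarrow0$ and $y\uparrow\pi/2$. Q.E.D.

*Proof of Theorem 3.* **Properties of $\Psi$.** Monotonicity is clear. Rescaling $g$ gives $|\Psi(rT)-\Psi(T)|\le2\|\Phi-\Phi(r\,\cdot)\|_\infty$, so $\Psi$ is continuous. Convolving $\Phi$ with a band-limited approximate identity gives $\Psi(\infty)=0$.

Take $g\in\mathcal B_T$ increasing from $0$ to $1$ with $g(0)=1/2$. Then $|\Phi-g|<1/2$ everywhere and $\Phi-g\to0$ at $\pm\infty$, so $\Psi(T)<1$. If $g\in\mathcal B_T$ and $\|\Phi-g\|_\infty\le1/2$, Bernstein's inequality gives $|g'|\le T\|g-\frac12\|_\infty\le T$. Comparing the points $\pm x$ gives $\Psi(T)\ge2\Phi(x)-1-2Tx$ for $x>0$, so $\Psi(0^+)=1$.

For positivity, take a nonzero Schwartz function $\chi$ with $\hat\chi$ even, nonnegative, and supported in $\{|\xi|>T\}$. Then $\int g\chi'=0$ for every $g\in\mathcal B_T$. However, $\int\Phi\chi'=-\int\Phi'\chi\ne0$, because $\Phi'$ has a positive Fourier transform. Thus $\Psi(T)>0$.

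**Reduction to sequences.** Extend $\Psi$ continuously to $[0,\infty]$. It suffices to prove $G_{k,t}(\varepsilon)\to\Psi(\tau_\infty)$ along every sequence for which $\varepsilon\to0$, $\tau\to\tau_\infty\in[0,\infty]$, and $\min(a,b)$ is either bounded or tends to infinity.

If $\min(a,b)$ is bounded, then $\tau_\infty=\infty$. Since $y_{a,b}(s)\ge\arctan\{s/\min(a,b)\}$, the rate $I_{a,b}$ grows linearly in $\ell$. Appendix D then gives $G_{k,t}(\varepsilon)\to0$.

Suppose from now on that $\min(a,b)\to\infty$, and let $P(x_0)=a/n$. The function $q_{k,t}$ is the distribution function of $Z\sim\mathrm{Beta}(a,b)$. The logit of $Z$ is a difference of logarithms of independent Gamma variables. It is therefore asymptotically normal with center $\log(a/b)$ and variance $1/a+1/b$.

By (3), $dx/du=(1-P+P^2)^{1/2}$ on $\mathbb R$, and $d^2x/du^2$ is bounded. Since $(1/a+1/b)(1-ab/n^2)=\sigma^2$, the delta method gives

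$$\sup_{s\in\mathbb R}\big|q_{k,t}(P(x_0+\sigma s))-\Phi(s)\big|\to0.\tag{14}$$

**Upper limit.** Let $0<T<\tau_\infty$, $g\in\mathcal B_T$, and $f(x)=g((x-x_0)/\sigma)$. The Plancherel–Pólya inequality states that $\int|g'(x+iv)|\,dx\le e^{T|v|}\|g'\|_{L^1}$ (Boas, 1954). Hence $N_1(f')\le e^{\ell T/\tau}\|g'\|_{L^1}$.

By (10) and Proposition 2 with $y=1$, $\int f\circ P^{-1}\,d\mu\to0$ uniformly over admissible $\mu$. Together with (14) and $\|\mu\|\le2$, this gives $\limsup G_{k,t}(\varepsilon)\le2\|\Phi-g\|_\infty$. Optimizing over $g$ and letting $T\uparrow\tau_\infty$ yields $\limsup G_{k,t}(\varepsilon)\le\Psi(\tau_\infty)$. For $\tau_\infty=0$, this inequality is trivial. For $\tau_\infty=\infty$, it completes the proof.

**Lower limit.** Suppose $0<\tau_\infty<\infty$. By the Hahn–Banach theorem in $C[-\infty,\infty]$, there is a real measure $\nu$ that annihilates $\mathcal B_{\tau_\infty}$ and satisfies $\|\nu\|\le2$ and $\int\Phi\,d\nu=\Psi(\tau_\infty)$.

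The space $\mathcal B_{\tau_\infty}$ contains the constants and all translates of a function increasing from $0$ to $1$. Sending the translates to $\pm\infty$ shows that $\nu$ has no mass at $\pm\infty$. Since $\nu$ annihilates all Schwartz functions with spectrum in $(-\tau_\infty,\tau_\infty)$, we have $\hat\nu=0$ on $[-\tau_\infty,\tau_\infty]$.

Let $\sigma'=\tau_\infty/(\ell+c)$, and let $\mu$ be the image of $\nu$ under $s\mapsto P(x_0+\sigma's)$. Apply Proposition 3, with $A=\ell+c$, to the functions $P^j$ and $(1-P)^j$. It shows that $\mu$ is $\varepsilon$-admissible for a sufficiently large absolute constant $c$. As $\sigma'/\sigma\to1$, (14) gives $\int q_{k,t}\,d\mu\to\Psi(\tau_\infty)$.

If $\tau_\infty=0$, fix $T>0$ and decrease $\varepsilon$ until $\tau=T$. Monotonicity in $\varepsilon$ and the preceding case give $\liminf G_{k,t}(\varepsilon)\ge\Psi(T)$. Let $T\downarrow0$. Q.E.D.

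## F LOWER BOUND ON THE HIDDEN GAP

The lower bound needs a function oscillating at frequency $\ell$ whose integral against a Beta kernel does not cancel more than the upper bound predicts. We take a solution of a hypergeometric equation, for which an exact determinant rules out further cancellation.

### F.1 An Oscillating Solution

Consider

$$\Big\{p(1-p)\frac d{dp}\Big\}^2Y+\ell^2(1-p+p^2)Y=0.\tag{15}$$

The origin is a regular singular point with exponents $\pm i\ell$. Let $Y(p)=p^{i\ell}(1+O(p))$ be the Frobenius solution. Its power-series factor converges for $|p|<1$, so $\widetilde Y=Y\circ P$ is holomorphic on $\mathbb S$.

**Proposition 4 (Size of the solution).** *For $|y|\le y_*$, $|\widetilde Y(x+iy)|+|\widetilde Y'(x+iy)|\lesssim e^{-\ell y}$.*

*Proof.* By (3), equation (15) becomes

$$\widetilde Y''-g\widetilde Y'+\ell^2\widetilde Y=0,\qquad g=\frac{u''}{u'}=-\frac{\tan\theta}{3\cosh w}.$$

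Along a horizontal line, the energy $E=|\widetilde Y|^2+\ell^{-2}|\widetilde Y'|^2$ satisfies $dE/dx=2\ell^{-2}(\operatorname{Re}g)|\widetilde Y'|^2\le2|g|E$. As $x\to-\infty$, we have $P\to0$, $u'\to1$ and $\arg P\to y$. Hence $E\to2e^{-2\ell y}$. Finally,

$$\int_{\mathbb R}|g(x+iy)|\,dx\le\int_{\mathbb R}\frac{dx}{(\sinh^2x+\cos^2y)^{1/2}}\le C\log\ell,$$

because $\cos y\ge1/(2\ell)$. Grönwall's inequality gives $E\lesssim e^{-2\ell y}$. Q.E.D.

### F.2 An Exact Determinant

For real $a,b\ge1$, define

$$J(a,b)=\int_0^1p^{a-1}(1-p)^{b-1}Y(p)\,dp=\int_{\mathbb R}\kappa_{a,b}\,\widetilde Y\,u'\,dx.$$

Differentiation in $\ell$ shows that

$$I_{a,b}=H(a)+H(b)-H(a+b),\qquad H(c)=\frac12\int_c^\infty\log\Big(1+\frac{\ell^2}{v^2}\Big)dv.\tag{16}$$

Thus $I_{a,b}$ decreases in each of $a$ and $b$, and $I_{a+1,b}\ge I_{a,b}-\frac12\log(1+\ell^2)$.

**Proposition 5 (No further cancellation).** *For real $a,b\ge1$,*

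$$a^{-1}\mathrm B(a,b)e^{-I_{a,b}}\ \lesssim\ |J(a,b)|\ \lesssim\ \mathrm B(a,b)e^{-I_{a,b}}.$$

*Proof.* For the upper bound, shift the integral to height $y^\circ$ and apply (3), (8) and Proposition 4.

For the lower bound, write $v=1-p$ and $\partial_u=p(1-p)\,d/dp$. Then

$$\partial_u^2(p^av^b)=\{n(n+1)v^2-(2nb+n)v+b^2\}\,p^av^b.$$

Integrate (15) against $p^av^b\,du$ and integrate by parts twice. The boundary terms vanish by Proposition 4. Since $1-p+p^2=1-v+v^2$,

$$\{n(n+1)+\ell^2\}J(a,b+2)-(2nb+n+\ell^2)J(a,b+1)+(b^2+\ell^2)J(a,b)=0.\tag{17}$$

Because $J(a,b)=J(a+1,b)+J(a,b+1)$, we can define

$$W(a,b)=\operatorname{Im}\big\{J(a,b)\overline{J(a,b+1)}\big\}=\operatorname{Im}\big\{\overline{J(a,b)}J(a+1,b)\big\},\qquad R(a,b)=\frac{nW(a,b)}{\ell\,\mathrm B(a,b)^2}.$$

Multiplying (17) by $\overline{J(a,b+1)}$ and taking imaginary parts gives $\{n(n+1)+\ell^2\}W(a,b+1)=(b^2+\ell^2)W(a,b)$. Equivalently,

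$$R(a,b)=\frac{1+\ell^2/\{n(n+1)\}}{1+\ell^2/b^2}\,R(a,b+1).\tag{18}$$

Fix $a$ and $\ell$, and let $b\to\infty$. The substitution $p=s/b$ and dominated convergence give $b^{a+i\ell}J(a,b)\to\Gamma(a+i\ell)$. Hence $b^{2a+1}W(a,b)\to\ell|\Gamma(a+i\ell)|^2$, and

$$R(a,b)\to\Pi(a):=\frac{|\Gamma(a+i\ell)|^2}{\Gamma(a)^2}=\prod_{j\ge0}\Big(1+\frac{\ell^2}{(a+j)^2}\Big)^{-1}.$$

Iterating (18) now evaluates the determinant exactly:

$$R(a,b)=\Pi(a)\Pi(b)\prod_{j\ge0}\Big(1+\frac{\ell^2}{(n+j)(n+j+1)}\Big)\ge\frac{\Pi(a)\Pi(b)}{\Pi(n+1)}.$$

Comparing a decreasing sum with its integral gives $|\log\Pi(c)+2H(c)|\le\log(1+\ell^2)$ for $c\ge1$. By (16), $R(a,b)\gtrsim e^{-2I_{a,b}}$. Therefore

$$|J(a,b)|\,|J(a+1,b)|\ge W(a,b)\gtrsim n^{-1}\mathrm B(a,b)^2e^{-2I_{a,b}}.$$

The upper bound at $(a+1,b)$ reads $|J(a+1,b)|\lesssim(a/n)\mathrm B(a,b)e^{-I_{a,b}}$. Dividing gives the lower bound. Q.E.D.

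### F.3 Construction of the Matched Pair

*Proof of the lower bound in Theorem 2.* By reflection, assume $a\le b$.

If $a>\ell^2$, then $\tau\le\sqrt2$. Theorem 3 gives $G_{k,t}(\varepsilon)\ge\Psi(\sqrt2)/2$ whenever $\varepsilon$ is below an absolute constant $\varepsilon_0$. For larger $\varepsilon$, we have $G_{k,t}(\varepsilon)\ge\varepsilon_0$. Since $e^{-I_{a,b}}\le1$, the claim holds in this case.

Suppose $a\le\ell^2$. Put $d=b/a\ge1$ and $f=d\,\kappa_{1,d}\,\widetilde Y$. By (9) and Proposition 4, $\int|f(x+iy)|\,dx\lesssim e^{-\ell y}$ for $|y|\le y_*$. Cauchy's formula on circles of radius $1/\ell$ gives

$$\int|f'(x+iy)|\,dx\lesssim e^{-\ell y}\qquad(0\le y\le\pi/2-2/\ell).$$

Let $\nu$ be the image under $P$ of the complex measure $f'(x)\,dx$. It has total mass zero and $\|\nu\|\lesssim1$. Both $f$ and $f'$ decay exponentially on closed substrips. Shifting to height $\pi/2-2/\ell$ and using $|P|\le1$ therefore gives, uniformly in $j$,

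$$\Big|\int p^j\,d\nu\Big|=\Big|\int_{\mathbb R}P^jf'\,dx\Big|\lesssim\varepsilon.$$

The same holds for $(1-p)^j$. For a sufficiently large absolute $C$, the measure $\mu=\ell^{-C}\operatorname{Re}(e^{i\varphi}\nu)$ is thus $\varepsilon$-admissible for every phase $\varphi$.

By (5) and integration by parts, $\int q_{k,t}\,d\nu=-d\,J(a+1,b+d)/\mathrm B(a,b)$. Choose $\varphi$ so that $e^{i\varphi}\int q_{k,t}\,d\nu$ is real. Proposition 5, the bound $a\le\ell^2$, and $I_{a+1,b+d}\le I_{a,b}$ give

$$G_{k,t}(\varepsilon)\gtrsim\frac{d\,\mathrm B(a+1,b+d)}{\mathrm B(a,b)}\,e^{-I_{a,b}}.$$

It remains to bound the prefactor. For $Z\sim\mathrm{Beta}(a+1,b)$, Jensen's inequality gives

$$\frac{d\,\mathrm B(a+1,b+d)}{\mathrm B(a,b)}=\frac bn\,\mathbb E(1-Z)^d\ge\frac12\Big(1+\frac{a+1}b\Big)^{-b/a}\ge\frac1{2e^2}.$$

Hence $G_{k,t}(\varepsilon)\gtrsim e^{-I_{a,b}}$. Q.E.D.
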